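\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{\normalfont\bfseries Remark}
\newtheorem{example}{\normalfont\bfseries Example}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\aup}{\bar{a}}
\newcommand{\alow}{\underline{a}}
\newcommand{\rd}{\mathrm{r}}

\title{A Short Proof of Robust Safety for Delayed\\ Mixed-Autonomy Traffic with an Initial Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) allow a connected and automated vehicle (CAV) to protect its own gap and the gaps of the human-driven vehicles behind it. For linearized traffic with actuator delay, sensor delay, and a head vehicle of bounded acceleration, Zhao and Yu designed predictor-based CBF constraints and stated that every controller satisfying them is safe. Their proof tacitly requires the robust barrier functions to be nonnegative at the initial time. We make this initial margin explicit and prove the guarantee, for the same constraints and arbitrary gains, from one identity between the predicted state and the true future state. The identity bounds the true safety functions from below, and its derivative turns each constraint into a scalar differential inequality. One argument thus covers all vehicles under both full-state and delayed output feedback. Two closed-form counterexamples show that the original statements are false if the margin is omitted. We also prove that no margin is needed for the CAV under full-state feedback, or when the constraints share a linear gain, which under output feedback must reach an explicit threshold.
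\end{abstract}

\section{Introduction}

A single connected and automated vehicle (CAV) can damp speed oscillations in a chain of human-driven vehicles (HVs)~\cite{stern}. Damping does not by itself keep the vehicles apart, so a stabilizing controller is often passed through a safety filter based on control barrier functions (CBFs)~\cite{ames}. For mixed traffic, such a filter was developed in~\cite{stc}, with reduced-degree barriers that let the CAV act on the safety of its followers.

Delays force the filter to work with a state that it does not know. For actuator delay, the classical remedy is a predictor~\cite{artstein}. Molnar et al.~\cite{molnar} combined predictors with CBFs in an uncertain environment, and input constraints were recently included in~\cite{kiss}. For partial measurements, observer-based CBFs tighten the constraint by a bound on the estimation error~\cite{agrawal,wang,mousavi}. In particular, Agrawal and Panagou~\cite[Theorem~1]{agrawal} subtract such a bound from the barrier and require the difference to be nonnegative initially.

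Zhao and Yu~\cite{zy} brought these tools together in robust safety-critical traffic control (RSTC). Their main result~\cite[Theorem~5]{zy} asserts safety of the CAV and its followers under actuator delay, sensor delay, and disturbances, and~\cite[Theorem~3]{zy} is its full-state version. The proofs bound the prediction error coordinate by coordinate, build a robust barrier, and derive a CBF condition from the predictor dynamics. These steps are carried out four times, for two kinds of vehicle and two kinds of feedback.

In this paper, we replace the four derivations by one short argument. The statement first needs a correction. The proofs in~\cite{zy} infer from a differential inequality that a robust barrier is nonnegative. This inference requires a nonnegative initial value, which the assumptions of~\cite{zy} do not provide. We call this requirement the \emph{initial margin}. Without it, both theorems are false as printed. Our contributions are as follows.
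\begin{itemize}
\item We give a short, self-contained proof of both theorems with the initial margin stated (Theorem~\ref{thm:main}). The linear model, the constraints, the admissible gains, and the conclusions are those of~\cite{zy}. The proof rests on the identity~\eqref{eq:identity}, which is evaluated once and differentiated once.
\item We show that neither the CAV margin nor the HV margin can be dropped in general (Examples~\ref{ex:cav} and~\ref{ex:hv}). We recover the printed statements, with no margin, for the CAV under full-state feedback and for a common linear gain, which must be large enough under output feedback (Theorem~\ref{thm:nomargin}).
\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:prelim} introduces the barriers and a scalar lemma. Section~\ref{sec:safety} states and proves the safety guarantee. Section~\ref{sec:examples} gives the counterexamples.

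\section{Mixed-autonomy traffic with delays}\label{sec:model}

We use the linearized model of~\cite{zy}. Vehicle $0$ is the CAV, and vehicles $1,\dots,N$ are the HVs behind it. Throughout, $k$ ranges over $0,\dots,N$ and $i$ over $1,\dots,N$. Vehicle $k$ has gap $s_k=s_k^*+\tilde s_k$ and speed $v_k=v^*+\tilde v_k$, where stars mark equilibrium values. The head vehicle, in front of the CAV, has speed $v^*+r(t)$.

{\bf Actuator delay:} The command $u$ takes effect after a delay $\tau>0$, and the dynamics are
\begin{align}
\dot{\tilde s}_0&=r-\tilde v_0, & \dot{\tilde v}_0&=u(t-\tau),\label{eq:cav}\\
\dot{\tilde s}_i&=\tilde v_{i-1}-\tilde v_i, & \dot{\tilde v}_i&=a_{i1}\tilde s_i-a_{i2}\tilde v_i+a_{i3}\tilde v_{i-1},\label{eq:hv}
\end{align}
with constant coefficients $a_{i1},a_{i2},a_{i3}$. In terms of the state $x=[\tilde s_0,\tilde v_0,\dots,\tilde s_N,\tilde v_N]^\top$, they read
\begin{equation}\label{eq:system}
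\dot x=Ax+q,\qquad q(t)=Bu(t-\tau)+Dr(t),
\end{equation}
where $D$ and $B$ are the first and second coordinate vectors. The gap $\tilde s_0$ appears on no right-hand side, so
\begin{equation}\label{eq:AD}
AD=0,\qquad\text{and hence}\qquad e^{A\theta}D=D\quad\forall\theta\in\mathbb R.
\end{equation}

{\bf Sensor delay:} For given matrices $C_j$ and delays $\tau_j\ge0$, the CAV receives
\begin{equation}\label{eq:y}
y(t)=\sum_{j=1}^J C_jx(t-\tau_j).
\end{equation}

The signals $u$ and $r$ are locally integrable, and $x$ is a locally absolutely continuous solution of~\eqref{eq:system} for $t\ge-\max_j\tau_j$. Relations involving $u$ or a derivative are understood almost everywhere. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

\section{Preliminaries on control barrier functions}\label{sec:prelim}

\subsection{Barriers for the CAV and the HVs}

Given a time headway $\psi_k>0$, the safety function and safe set of vehicle $k$ are
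\begin{equation}
h_k(x)=s_k-\psi_kv_k,\qquad \mathcal S_k=\{x:h_k(x)\ge0\}.
\end{equation}
The reduced-degree barriers of~\cite{stc,zy} are
\begin{equation}
h_0^{\rd}=h_0,\qquad h_i^{\rd}=h_i-\eta_ih_0,\qquad \eta_i>0.
\end{equation}
These functions are affine. Let the row vectors $c_k$ and $b_k$ be the gradients of $h_k$ and $h_k^{\rd}$, respectively. Then
\begin{equation}\label{eq:grad}
\begin{gathered}
c_0D=b_0D=1,\qquad c_iD=0,\qquad b_iD=-\eta_i,\\
\|c_k\|=(1+\psi_k^2)^{1/2}<1+\psi_k.
\end{gathered}
\end{equation}

\subsection{A scalar invariance lemma}

A \emph{gain} is a strictly increasing function $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$, called an extended class $\mathcal K_\infty$ function in~\cite{zy}. From CBF theory we need only the following standard fact. See~\cite{konda} for a general treatment of such scalar comparisons.

\begin{lemma}\label{lem:scalar}
Let $\varphi:[0,\infty)\to\mathbb R$ be locally absolutely continuous, and let $\alpha$ be a gain. If $\varphi(0)\ge0$ and $\dot\varphi\ge-\alpha(\varphi)$, then $\varphi\ge0$.
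\end{lemma}

\begin{proof}
Suppose $\varphi(t_1)<0$, and let $t_0$ be the last zero of $\varphi$ before $t_1$. On $(t_0,t_1]$ we have $\varphi<0$, so $\dot\varphi\ge0$. Thus $\varphi(t_1)\ge\varphi(t_0)=0$, a contradiction.
\end{proof}

\section{Robust safety under actuator delay, sensor delay, and disturbances}\label{sec:safety}

We recall the RSTC constraints in Section~\ref{sec:constraints} and prove the safety guarantee in Section~\ref{sec:main}. Section~\ref{sec:nomargin} gives cases in which the initial margin is unnecessary.

\subsection{Predictor-observer and safety constraints}\label{sec:constraints}

The first two assumptions are those of~\cite{zy}.

\begin{assumption}\label{as:initial}
For every $k$ and every $t\in[0,\tau)$, we have $x(t)\in\mathcal S_k$.
\end{assumption}

\begin{assumption}\label{as:r}
On $[0,\infty)$, the measured disturbance $r$ is locally absolutely continuous, and $\alow\le\dot r\le\aup$ for known constants $\alow<0<\aup$.
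\end{assumption}

The observer of~\cite{zy}, which compensates for the sensor delays in the manner of~\cite{watanabe}, is
\begin{equation}\label{eq:observer}
\dot{\hat x}=A\hat x+q+\ell,\qquad \ell=L(Y-\bar C\hat x),
\end{equation}
where $\bar C=\sum_jC_je^{-A\tau_j}$ and
\begin{equation}\label{eq:Y}
Y(t)=y(t)+\sum_{j=1}^JC_je^{-A\tau_j}\int_{-\tau_j}^0e^{-A\theta}q(t+\theta)\diff\theta.
\end{equation}
Let $\epsilon=x-\hat x$. The next assumption collects the observer conditions of~\cite[Theorems~4 and~5]{zy}. Their condition on the past of $\epsilon$ is not needed.

\begin{assumption}\label{as:observer}
The matrix $A-L\bar C$ is Hurwitz, the constants $\Upsilon,\lambda>0$ satisfy $\|e^{(A-L\bar C)t}\|\le\Upsilon e^{-\lambda t}$ for $t\ge0$, and $\|\epsilon(0)\|\le\bar\epsilon$.
\end{assumption}

The predictor holds the head vehicle at its current speed:
\begin{align}
\hat x_p(t)={}&e^{A\tau}\hat x(t)\notag\\
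&+\int_0^\tau e^{A(\tau-\theta)}\big(Bu(t+\theta-\tau)+Dr(t)\big)\diff\theta.\label{eq:predictor}
\end{align}
With $w(t)=\|e^{A\tau}\|\Upsilon\bar\epsilon e^{-\lambda t}$, the robust barriers of~\cite{zy} are
\begin{gather}
H_k(t)=h_k(\hat x_p(t))+\tfrac12\alow\tau^2c_kD-(1+\psi_k)w(t),\label{eq:H}\\
H_0^{\rd}=H_0,\qquad H_i^{\rd}=H_i-\eta_iH_0.\label{eq:Hr}
\end{gather}
Define the constants
\begin{align*}
\rho_0&=\alow, & \nu_0&=1+\psi_0,\\
\rho_i&=\aup, & \nu_i&=1+\psi_i-\eta_i(1+\psi_0).
\end{align*}
Given a gain $\alpha_k$, \emph{constraint $k$} requires that, for $t\ge0$,
\begin{multline}\label{eq:constraint}
b_k\big(A\hat x_p+Bu+D(r+\tau\rho_k)+e^{A\tau}\ell\big)+\lambda\nu_kw\\
\ge-\alpha_k(H_k^{\rd}).
\end{multline}
Here and below, a signal without an argument is evaluated at time $t$.

\begin{remark}[Agreement with the original constraints]\label{rem:same}
Put $g_k=h_k^{\rd}(\hat x_p)$ and $m_k=\frac12\alow\tau^2b_kD$, so that $H_k^{\rd}=g_k+m_k-\nu_kw$. The constraints in~\cite[Theorem~5]{zy} are
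\begin{equation*}
b_k(A\hat x_p+Bu)\ge-\alpha_k(g_k)+\hat M_k+Z_k,
\end{equation*}
where
\begin{align*}
\hat M_k&=\alpha_k(g_k)-\alpha_k(g_k+m_k)-b_kD(r+\tau\rho_k),\\
Z_k&=\alpha_k(g_k+m_k)-\alpha_k(H_k^{\rd})-b_ke^{A\tau}\ell-\lambda\nu_kw.
\end{align*}
(We have restored a factor $u$ that is missing from the printed constraint for $k=0$.) Cancelling terms gives~\eqref{eq:constraint}.

\emph{Full-state feedback} is the special case $y=x$, $L=A+I$, $\bar\epsilon=0$. Then $\hat x=x$ and $\ell$, $w$, $Z_k$ vanish, which leaves the constraints of~\cite[Theorem~3]{zy}.
\end{remark}

\subsection{Safety with an initial margin}\label{sec:main}

\begin{theorem}[Safety guarantee of Zhao and Yu, with the initial margin stated]\label{thm:main}
Let Assumptions~\ref{as:initial}--\ref{as:observer} hold for the system~\eqref{eq:system}, and let the gains $\alpha_k$ be arbitrary. If $u$ satisfies constraint $0$ and
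\begin{equation}\label{eq:margin0}
H_0(0)\ge0,
\end{equation}
then $x(t)\in\mathcal S_0$ for all $t\ge0$. If in addition $u$ satisfies constraint $i$ and
\begin{equation}\label{eq:margini}
H_i^{\rd}(0)\ge0,
\end{equation}
then $x(t)\in\mathcal S_i$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Step I: Express the future state. Variation of constants gives
\begin{equation*}
x(t+\sigma)=e^{A\sigma}x(t)+\int_0^\sigma e^{A(\sigma-\theta)}q(t+\theta)\diff\theta.
\end{equation*}
Taking $\sigma=-\tau_j$ in this formula turns~\eqref{eq:Y} into $Y=\bar Cx$. Hence
\begin{equation}\label{eq:eps}
\dot\epsilon=A\epsilon-\ell=(A-L\bar C)\epsilon,\qquad \|e^{A\tau}\|\,\|\epsilon\|\le w.
\end{equation}
Taking $\sigma=\tau$, subtracting~\eqref{eq:predictor}, and using~\eqref{eq:AD}, we obtain
\begin{equation}\label{eq:identity}
\boxed{\,x(t+\tau)=\hat x_p+e^{A\tau}\epsilon+D\big(\tfrac12\alow\tau^2+\delta\big)\,}
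\end{equation}
where, by Assumption~\ref{as:r},
\begin{equation*}
\delta(t)=\int_0^\tau\big(r(t+\theta)-r(t)-\alow\theta\big)\diff\theta\ge0.
\end{equation*}

Step II: Apply $h_k$ to the identity. This gives
\begin{equation}\label{eq:lower}
h_k(x(t+\tau))=H_k+c_kD\,\delta+Q_k\ge H_k,
\end{equation}
because $c_kD\ge0$ and $Q_k:=c_ke^{A\tau}\epsilon+(1+\psi_k)w\ge0$ by~\eqref{eq:grad} and~\eqref{eq:eps}.

Step III: Differentiate the identity. We have $\dot\delta=r(t+\tau)-r-\tau\dot r$, so the future speed $r(t+\tau)$ cancels. By~\eqref{eq:system}, \eqref{eq:eps}, and $AD=0$,
\begin{align*}
\dot{\hat x}_p&=A\big(x(t+\tau)-e^{A\tau}\epsilon\big)+Bu+D(r+\tau\dot r)+e^{A\tau}\ell\\
&=A\hat x_p+Bu+D(r+\tau\dot r)+e^{A\tau}\ell.
\end{align*}
Since $\dot H_k^{\rd}=b_k\dot{\hat x}_p+\lambda\nu_kw$, constraint $k$ is equivalent to
\begin{equation}\label{eq:scalar}
\dot H_k^{\rd}+\alpha_k(H_k^{\rd})\ge
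\begin{cases}
\tau(\dot r-\alow), & k=0,\\
\eta_k\tau(\aup-\dot r), & k\ge1.
\end{cases}
\end{equation}

The right-hand side is nonnegative. Lemma~\ref{lem:scalar} therefore gives $H_0\ge0$ under the first set of hypotheses, and also $H_i=H_i^{\rd}+\eta_iH_0\ge0$ under the second. Safety follows from~\eqref{eq:lower} on $[\tau,\infty)$ and from Assumption~\ref{as:initial} on $[0,\tau)$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
The barriers~\eqref{eq:H}--\eqref{eq:Hr} are due to~\cite{zy}, and keeping a tightened barrier nonnegative is the method of~\cite{agrawal}. For an exact predictor, it is standard to obtain its dynamics from those of $x(t+\tau)$, as in~\cite[Theorem~3]{molnar}. The simplification here is to do the same for the inexact predictor, by keeping both errors in the exact identity~\eqref{eq:identity}. The integral of the input history is then never differentiated, and the single inequality~\eqref{eq:lower} replaces the coordinatewise bounds. No invariance theorem for time-varying CBFs is invoked, and the controller need not be Lipschitz.
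\end{remark}

\begin{remark}[Meaning of the hypotheses]
The functions $H_0$ and $H_i^{\rd}$ are called $h_{0R}^o$ and $h_{iR}^{o\rd}$ in~\cite[Appendix~B]{zy}. Conditions~\eqref{eq:margin0} and~\eqref{eq:margini} are thus exactly what the invariance step there requires. The CAV can check both at $t=0$. If $H_0(0)\ge0$ and $H_i(0)>0$, then~\eqref{eq:margini} holds for every sufficiently small $\eta_i$.

As in~\cite{zy}, the guarantee concerns inputs that satisfy the constraints, and it makes no claim that they are jointly feasible. If they hold only on $[0,T)$, the same proof gives safety on $[0,T+\tau)$.
\end{remark}

\subsection{Safety without an initial margin}\label{sec:nomargin}

In two cases, the statements of~\cite{zy} hold with no added initial condition. Define
\begin{equation}\label{eq:gamma}
\gamma_k^*=\frac{\lambda(1+\psi_k)+\|c_k\|\,\|A-L\bar C\|}{1+\psi_k-\|c_k\|}.
\end{equation}

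\begin{theorem}[Safety guarantee without the initial margin]\label{thm:nomargin}
Let Assumptions~\ref{as:initial}--\ref{as:observer} hold, and let $u$ satisfy constraint $0$.
\begin{itemize}
\item[(a)] Under full-state feedback, $x(t)\in\mathcal S_0$ for all $t\ge0$, whatever the gain $\alpha_0$.
\item[(b)] Fix $i$ and let $\alpha_0(s)=\alpha_i(s)=\gamma s$ with $\gamma>0$. Assume either full-state feedback or $\gamma\ge\max\{\gamma_0^*,\gamma_i^*\}$. Then $x(t)\in\mathcal S_0$ for all $t\ge0$. If $u$ also satisfies constraint $i$, then $x(t)\in\mathcal S_i$ for all $t\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
We combine~\eqref{eq:lower} and~\eqref{eq:scalar} to apply Lemma~\ref{lem:scalar} to $h_k(x(t+\tau))$ itself. The calculation is in Appendix~\ref{app:nomargin}.
\end{proof}

\section{Counterexamples}\label{sec:examples}

In each example, Assumptions~\ref{as:initial}--\ref{as:observer} hold and a Lipschitz feedback satisfies the relevant constraints for all $t\ge0$, yet a vehicle leaves its safe set. We check the constraints in the form~\eqref{eq:scalar}, whose derivation did not use the initial margin.

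\begin{example}[The CAV margin cannot be dropped]\label{ex:cav}
Take any observer satisfying Assumption~\ref{as:observer} with $\bar\epsilon>0$. Let all signals vanish for $t<0$, let $x(0)=\hat x(0)=0$, and let $r(t)=\alow t$ for $t\ge0$. Choose the equilibrium so that
\begin{equation*}
s_0^*-\psi_0v^*=-\tfrac12\alow\tau^2,\qquad s_i^*\ge\psi_iv^*.
\end{equation*}
On $[0,\tau]$ we have $x(t)=\frac12\alow t^2D$. Thus Assumption~\ref{as:initial} holds and $h_0(x(\tau))=0$.

Let $\alpha_0(s)=\gamma s$ with $0<\gamma<\lambda$, and impose constraint $0$ with equality. Since $b_0B=-\psi_0\ne0$, this defines an affine feedback. Here $\epsilon$ and $\delta$ vanish, so~\eqref{eq:lower} gives $H_0(0)=-\nu_0w(0)$, while~\eqref{eq:scalar} gives $\dot H_0=-\gamma H_0$. Therefore
\begin{equation*}
h_0(x(t+\tau))=\nu_0w(0)\big(e^{-\lambda t}-e^{-\gamma t}\big)<0,\qquad\forall t>0.
\end{equation*}
This contradicts the CAV assertion of~\cite[Theorem~5]{zy} as printed.

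The threshold in~\eqref{eq:margin0} is also sharp. From any initial data with $H_0(0)<0$, the same feedback and $\dot r\equiv\alow$ give $h_0(x(t+\tau))\le H_0(0)e^{-\gamma t}+2\nu_0w(t)$, which is negative for large $t$.
\end{example}

\begin{example}[The HV margin cannot be dropped]\label{ex:hv}
Take full-state feedback, $N=1$, $r\equiv0$, and
\begin{gather*}
\tau=0.2,\qquad \aup=-\alow=5,\qquad \psi_0=\psi_1=\eta_1=1,\\
(a_{11},a_{12},a_{13})=(1,2,\tfrac12),\qquad s_1^*-v^*=2,\\
\alpha_0(s)=2s,\qquad \alpha_1(s)=s.
\end{gather*}
Along~\eqref{eq:cav}--\eqref{eq:hv}, the safety functions obey
\begin{equation*}
\dot h_0=-\tilde v_0-u(t-\tau),\qquad \dot h_1=\tfrac12\tilde v_0-h_1+2.
\end{equation*}
Let $u(t)=12e^{-2t}$ for $t\ge-\tau$. The initial values of $\tilde v_0$, $h_0$, and $h_1$ can be prescribed independently, and substitution verifies the following solution for $t\ge-\tau$:
\begin{align*}
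\tilde v_0(t+\tau)&=-6e^{-2t},\\
h_0(x(t+\tau))&=1.1+3e^{-2t},\\
h_1(x(t+\tau))&=(1-e^{-t})(2-3e^{-t}).
\end{align*}
For $t\ge0$, the input is the linear feedback $u=-2B^\top\hat x_p$. Both safety functions are nonnegative for $-\tau\le t\le0$, so Assumption~\ref{as:initial} holds.

Since $\delta\equiv0.1$, equation~\eqref{eq:lower} gives $H_0=1+3e^{-2t}$ and $H_1^{\rd}=1-5e^{-t}$. Hence
\begin{equation*}
\dot H_0+2H_0=2,\qquad \dot H_1^{\rd}+H_1^{\rd}=1.
\end{equation*}
Both right-hand sides in~\eqref{eq:scalar} equal $1$, so both constraints hold for all $t\ge0$. The CAV margin~\eqref{eq:margin0} holds as well. Nevertheless, $h_1(x(t+\tau))<0$ for $0<t<\ln(3/2)$. This contradicts the HV assertions of~\cite[Theorems~3 and~5]{zy} as printed.
\end{example}

\section{Conclusion}

With the initial margin stated, the RSTC safety guarantee for linearized mixed traffic follows from one identity for the future state and an elementary scalar lemma. The margin cannot be omitted in general. It is unnecessary for the CAV under full-state feedback, and for a common linear gain that, under output feedback, meets the thresholds~\eqref{eq:gamma}. A remaining question is to characterize all gains for which Assumption~\ref{as:initial} is the only initial safety condition needed.

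\appendices
\section{Proof of Theorem~\ref{thm:nomargin}}\label{app:nomargin}

We verify a barrier inequality on the true trajectory, an approach also taken in~\cite[Proposition~1]{molnar} and~\cite[Proposition~2]{mousavi}. Put $z_k(t)=h_k(x(t+\tau))$. Assumption~\ref{as:initial} and continuity give $z_k(0)\ge0$, and~\eqref{eq:lower} reads
\begin{equation*}
z_0=H_0+\delta+Q_0,\qquad z_i=H_i+Q_i.
\end{equation*}

For part (a), add $\dot\delta+\dot Q_0$ to~\eqref{eq:scalar} with $k=0$. The terms in $\dot r$ cancel, and
\begin{align}
\dot z_0&\ge-\alpha_0(H_0)+\big(r(t+\tau)-r(t)-\alow\tau\big)+\dot Q_0\notag\\
&\ge-\alpha_0(z_0-Q_0)+\dot Q_0,\label{eq:z0}
\end{align}
by Assumption~\ref{as:r} and $H_0\le z_0-Q_0$. This holds for either kind of feedback. Under full-state feedback $Q_0\equiv0$, so Lemma~\ref{lem:scalar} gives $z_0\ge0$.

For part (b), inequality~\eqref{eq:z0} is the case $k=0$ of
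\begin{equation}\label{eq:zk}
\dot z_k\ge-\gamma z_k+\gamma Q_k+\dot Q_k.
\end{equation}
If constraint $i$ also holds, add $\eta_i$ times~\eqref{eq:scalar} for $k=0$ to~\eqref{eq:scalar} for $k=i$. The result is
\begin{equation*}
\dot H_i+\gamma H_i\ge\eta_i\tau(\aup-\alow)\ge0,
\end{equation*}
which gives~\eqref{eq:zk} for $k=i$.

It remains to check that $\gamma Q_k+\dot Q_k\ge0$. Under full-state feedback, $Q_k\equiv0$. Otherwise, \eqref{eq:eps} and $\dot w=-\lambda w$ yield
\begin{align*}
Q_k&\ge\big(1+\psi_k-\|c_k\|\big)w,\\
\dot Q_k&\ge-\big(\lambda(1+\psi_k)+\|c_k\|\,\|A-L\bar C\|\big)w,
\end{align*}
so $\gamma\ge\gamma_k^*$ suffices. Thus $\dot z_k\ge-\gamma z_k$, and Lemma~\ref{lem:scalar} gives $z_k\ge0$. In both parts, Assumption~\ref{as:initial} covers the interval $[0,\tau)$.\hfill$\square$

\end{document}
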